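\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\PP}{\mathsf P}
\newcommand{\EE}{\mathsf E}
\newcommand{\eps}{\varepsilon}
\newcommand{\oP}{\overline\Pi}

\title{Minimal Hitting Times of Large Nodes\\ in Degree-Correlated Random Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Network sampling techniques are compared by the time they need to reach a node whose degree exceeds a high threshold $u$. We determine how small this time can be made by any adaptive sampler that sees one node per step. The network is the large-size limit of a random graph with a prescribed heavy-tailed joint distribution of neighbouring degrees. If this distribution has a continuous gauge function, then the minimal first and $k$th hitting times, $k$ being a power of $u$, are $u^{\kappa+o(1)}$ for all but countably many tail indices. The exponent $\kappa$ solves a variational problem for a Lindley recursion, and one sampler attains it without knowing the network. For convex gauge functions $\kappa$ is explicit off a critical line, across which it jumps if the tail index of the node degrees exceeds two. Off this line the exponent of the first hitting time is also valid in finite networks, for thresholds almost up to the natural maximal degree. Under stochastic monotonicity, smooth joint regular variation and sufficiently strong dependence, hill climbing is asymptotically optimal in distribution and in expectation. Its hitting time is then logarithmic in $u$ if neighbouring degrees are asymptotically dependent, and it has a Gamma limit for the Gaussian copula.
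\end{abstract}

\noindent\textbf{Keywords:} first hitting time; optimal sampling; cluster of exceedances; coefficient of tail dependence; gauge function; phase transition.

\section{Introduction}

Let $X_1$ and $X_2$ be the degrees at the two ends of a randomly chosen link of a large network. We assume that their joint distribution $Q(x,y)$ is symmetric and positive for all integers $x,y\ge1$, and we denote its marginal by $q$. Put
\[
\Pi(x,y)=Q(x,y)/q(x),\qquad p(x)=\bar d\,q(x)/x .
\]
Here $p$ is the degree distribution of a randomly chosen node, and the normalising constant $\bar d$ is the mean degree. We write $\oP(x,y)=\sum_{z>y}\Pi(x,z)$ and
\[
\rho(u)=\PP\{X_1>u\},\qquad \chi(u)=\PP\{X_2>u\mid X_1>u\}.
\]
A network that is random apart from $Q$ is the standard model of degree correlations, see \citet{newman}, \citet{boguna} and \citet{ams}. As its size grows, the neighbourhood of a node becomes a tree in which the degrees along every path form a Markov chain with kernel $\Pi$. We work with this limit, except in Theorem \ref{Tfin}. The ends of links at a node are called its ports. The access to the network follows \citet{bk}.

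\begin{definition}
A \emph{sampler} is any rule, possibly random, that selects one of two operations at each step on the basis of its past observations. A \emph{jump} gives a new node whose degree has law $p$ and whose ports are all unused. A \emph{crawl} passes through an unused port of any node seen so far. If that node has degree $x$, the crawl gives a new node with degree $y$ drawn from $\Pi(x,\cdot)$ and with $y-1$ unused ports. The $k$th \emph{hitting time} $T_k^*(u)$ is the number of steps until $k$ distinct nodes with degree larger than $u$ have been seen. We put $T^*(u)=T_1^*(u)$.
\end{definition}

A sampler may depend on $Q$, $u$ and $k$. Random walks, Metropolis--Hastings chains and PageRank sampling are special cases, in which moves along used ports are wasted steps.

The degrees met by a simple random walk with initial law $q$ form a stationary sequence. Its runs of consecutive exceedances of $u$ have mean length $1/(1-\chi(u))$. For mixing stationary sequences with extremal index $\theta$, \citet{m17} approximates the first hitting time by a geometric law with mean $1/(\theta\rho(u))$; see also \citet{roberts}. This mean is proposed there as a criterion for comparing sampling techniques, and $\theta$ is used in the same way by \citet{ams}. From this point of view clusters of exceedances delay the search. The time to reach $k$ distinct large nodes is left open in \citet{m17}.

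The purpose of such comparisons is to find the fastest sampler. Since $p\le\bar dq$, the simple random walk and PageRank sampling satisfy
\begin{equation}\label{rw}
\PP\{T^*(u)\le t\}\le \bar d\,t\,\rho(u).
\end{equation}
Our objective is to find the minimum of the hitting time over all samplers. It turns out that dependence between extremes, which slows a random walk, can make the optimal search much faster than (\ref{rw}) allows. We describe the dependence by the gauge function of geometric extreme value theory \citep{nolde,nw}. The nodes with degrees in $I_j=[2^{j-1},2^j)$, $j\ge1$, form \emph{class} $j$.

\begin{definition}\label{Dg}
Let $\alpha>0$, and let $g:[0,\infty)^2\to[0,\infty)$ be continuous, symmetric and homogeneous of degree one, with $\min_b g(a,b)=a$. Put $\phi(a,b)=\alpha(g(a,b)-a)$. We say that $Q$ has \emph{tail index} $\alpha$ and \emph{gauge function} $g$ if $q(I_j)=2^{-\alpha j+o(j)}$ and for every $\delta>0$ there is $C$ such that
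\begin{equation}\label{G}
C^{-1}2^{-\delta(i+j)}\le 2^{\phi(i,j)}\,\Pi(x,I_j)\le C\,2^{\delta(i+j)},\qquad x\in I_i,\quad i,j\ge1 .
\end{equation}
\end{definition}

Then $\rho(u)=u^{-\alpha+o(1)}$, and the node degrees have tail index $\alpha+1$. If $g$ is convex, $\eta=1/g(1,1)$ is the coefficient of tail dependence of \citet{lt96}.

Particular algorithms for finding large nodes were analysed by \citet{alst,alos} and \citet{crs}. \citet{sw} approximate the search time of a degree-biased walk by a Markov chain on the degrees. \citet{bk} give upper and lower bounds for arbitrary graphs and for some special classes. The idea of moving towards larger degrees goes back to \citet{adamic}. There, as in \citet{borgs} and \citet{fp}, the degrees of all neighbours of a node are seen at no cost. For fixed $u$ our problem is of branching bandit type \citep{weiss}; index theory describes optimal rules for such problems, but not the growth of their cost. Related search problems on binary trees were studied by \citet{aldous} and \citet{abm}. To our knowledge, the minimal hitting time has not been determined for a general joint degree distribution.

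Section \ref{S2} gives the order of the minimal first and $k$th hitting times and describes a discontinuous phase transition. Section \ref{S3} gives the limit distribution and expectation of the minimal first hitting time. Examples follow in Section \ref{S4} and conclusions in Section \ref{S5}. The Appendix contains the proofs.

\section{Order of the minimal hitting times}\label{S2}

A \emph{ladder} is a finite sequence of nonnegative \emph{levels} $a_0=0,a_1,\dots,a_l$, not necessarily increasing. Its \emph{deficits} are given by the Lindley recursion
\begin{equation}\label{lind}
D_0=0,\qquad D_{i+1}=(D_i-a_i)^++\phi(a_i,a_{i+1}).
\end{equation}
To interpret it, suppose that a node of degree $u^{a_i}$ costs $u^{D_i}$ steps. This cost is shared between the ports of the node, but using a port costs at least one step. About $u^{\phi(a_i,a_{i+1})}$ ports are needed to find one node of degree $u^{a_{i+1}}$. For $s\ge0$ we define
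\begin{equation}\label{kappa}
\kappa(\alpha,s)=\inf\ \max\{D_1,\dots,D_{l-1},D_l+s\},
\end{equation}
where the infimum is over all ladders with $a_l\ge1$. For fixed $g$ and $s$ this is a nondecreasing function of $\alpha$. Hence it equals its left limit $\kappa(\alpha-,s)$ for all but countably many $\alpha$.

We use two samplers, neither of which depends on $Q$, $u$ or $k$.
\begin{itemize}
\item The \emph{stratified sampler} draws at each step an integer $j\ge0$ with probability $1/((j+1)(j+2))$. If $j\ge1$ and a seen node of class $j$ has an unused port, it crawls through such a port. Otherwise it jumps. This rule is in the spirit of \citet{chen} and \citet{av}.
\item The \emph{hill climber} begins an attempt with a jump. It tries the unused ports of its current node one by one and moves to the first neighbour of strictly larger degree. If the ports are exhausted, the attempt fails and a new one begins.
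\end{itemize}

\begin{theorem}\label{Tmain}
Let $Q$ have tail index $\alpha$ and gauge function $g$. Let $s\ge0$, $k=\lceil u^s\rceil$ and $\eps>0$. Then, as $u\to\infty$,
\begin{equation}\label{low}
\sup_{\rm samplers}\PP\{T_k^*(u)\le u^{\kappa(\alpha-,s)-\eps}\}\to0,
\end{equation}
while the stratified sampler satisfies
\begin{equation}\label{up}
\PP\{T_k^*(u)\le u^{\kappa(\alpha,s)+\eps}\}\to1 .
\end{equation}
\end{theorem}

For convex gauge functions the problem (\ref{kappa}) can be solved. Put
\begin{equation}\label{lam}
\lambda=\alpha(1/\eta-1).
\end{equation}
Then $\lambda=\phi(1,1)$, and a node of degree $x$ has on average $x^{1-\lambda+o(1)}$ neighbours in its own class.

\begin{theorem}\label{Tconv}
Let $Q$ have tail index $\alpha$ and a convex gauge function $g$, and let $\lambda\ne1$. Then $\kappa(\alpha-,s)=\kappa(\alpha,s)$ for all $s\ge0$.

(i) If $\lambda<1$, that is $\eta>\alpha/(\alpha+1)$, then
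\begin{equation}\label{fast}
\kappa(\alpha,0)=\lambda,\qquad \kappa(\alpha,s)=\min_{a\ge1}\max\{\lambda a,\ s+\phi(a,1)\}.
\end{equation}

(ii) If $\lambda>1$, then $\kappa(\alpha,s)=\kappa(\alpha,0)+s$ and
\begin{equation}\label{slow}
\kappa(\alpha,0)=\min_{0\le r<1}\frac{\alpha g(r,1)-(\alpha+1)r}{1-r}\in\Big(\frac{\alpha+1}{2},\,\alpha\Big].
\end{equation}

In both cases the hill climber has $\EE T^*(u)=u^{\kappa(\alpha,0)+o(1)}$.
\end{theorem}

Thus for $\alpha>1$ the exponent of the first hitting time jumps over the whole interval $[1,(\alpha+1)/2]$ when $\eta$ crosses $\alpha/(\alpha+1)$. The fraction of nodes above the threshold is $u^{-\alpha-1+o(1)}$, so the upper end of this interval corresponds to its inverse square root. This barrier does not depend on the existence of a gauge function. For degrees of finite variance it is present whenever the large nodes are subcritical in the following sense.

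\begin{proposition}\label{Psq}
Let $\sum_x x^2p(x)<\infty$, and suppose that for some $L$ the matrix $M=(x\Pi(x,y))_{x,y>L}$ has norm less than one on $\ell^2(p)$. Then there is $C$ such that, for every sampler, all $t$ and all $u\ge L$,
\[
\PP\{T^*(u)\le t\}\le C\,t\,\Big(\sum_{x>u}p(x)\Big)^{1/2}.
\]
\end{proposition}

We now consider finite networks. Fix $\eps_0>0$, and let $n$ and $J$ be integers, depending on $u$, such that
\begin{equation}\label{range}
2u<2^J\le n^{1/(\alpha+1)-\eps_0}.
\end{equation}
For $1\le i,j\le J$ put $m_{ij}=2\lfloor nQ(I_i\times I_j)\rfloor$ and $m_i=\sum_j m_{ij}$. Let class $i$ consist of any nodes whose degrees lie in $I_i$ and add up to $m_i$. The multigraph $G_n$ is obtained by pairing the ports uniformly at random, subject to exactly $m_{ij}$ ports of class $i$ being paired with ports of class $j$. It has $(1+o(1))n$ links. A jump gives a uniformly chosen node, a crawl reveals the partner of a port, and the sampler recognises nodes that it has seen before.

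\begin{theorem}\label{Tfin}
Assume the conditions of Theorem \ref{Tconv} and (\ref{range}), and let $s=0$. Then (\ref{low}) holds in $G_n$, and (\ref{up}) holds in $G_n$ for a sampler that depends on $\alpha$, $g$, $u$ and $\eps$.
\end{theorem}

The largest of $n$ independent degrees with law $p$ is $n^{1/(\alpha+1)+o(1)}$. Hence (\ref{range}) covers thresholds up to any smaller power of $n$.

\section{Distribution and expectation of the minimal first hitting time}\label{S3}

In the phase $\lambda<1$ we can go beyond exponents. We replace Definition \ref{Dg} by two conditions.
\begin{itemize}
\item[(M)] $\oP(x,y)$ is nondecreasing in $x$ for every $y$.
\item[(R)] The function $\rho$ is regularly varying with index $-\alpha<0$, and
\[
\lim_{x\to\infty}\frac{\PP\{X_1>ax,X_2>bx\}}{\PP\{X_1>x,X_2>x\}}=H(a,b),\qquad a,b>0,
\]
where $H$ is continuously differentiable and homogeneous of degree $-\alpha/\eta$.
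\end{itemize}
Condition (R) is a smooth version of the joint tail model of \citet{lt97}. It implies that $\chi$ is regularly varying with index $-\lambda$, where $\lambda$ is given by (\ref{lam}). Put
\[
K(z)=-\frac1\alpha\,\frac{\partial H}{\partial a}(1,z),\qquad v=\int_1^\infty K(z)\,\frac{dz}{z}.
\]
We define a time scale $t_u$ and a random variable $Z$ in two cases.
\begin{itemize}
\item[(A)] If $0<\lambda<1$, let $t_u=1/\chi(u)$ and $Z=2\eta\sum_{i\ge1}e^{-\lambda S_i}E_i$. Here $0<S_1<S_2<\dots$ is a stationary renewal process whose spacings have the tail $2\eta K(e^y)$, $y\ge0$. The $E_i$ are standard exponential variables, independent of each other and of $\{S_i\}$.
\item[(B)] If $\chi(u)\to\chi_0>0$, let $t_u=\ln u$, and let $Z$ be the constant $1/(\chi_0v)$.
\end{itemize}

\begin{theorem}\label{Tlim}
Assume (M), (R) and one of the cases (A), (B). Then $0<v<\infty$, and the hill climber satisfies
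\[
T^*(u)/t_u\stackrel{d}{\to}Z,\qquad \EE T^*(u)/t_u\to\EE Z .
\]
No sampler is asymptotically faster: for every $z>0$,
\begin{equation}\label{opt}
\limsup_{u\to\infty}\ \sup_{\rm samplers}\PP\{T^*(u)\le zt_u\}\le\PP\{Z\le z\},
\end{equation}
and
\begin{equation}\label{mean}
\inf_{\rm samplers}\EE T^*(u)\sim\frac{1}{\lambda v\,\chi(u)}\ \text{ in case (A)},\qquad
\inf_{\rm samplers}\EE T^*(u)\sim\frac{\ln u}{\chi_0v}\ \text{ in case (B)}.
\end{equation}
If in case (A) the tail is ray independent, that is $H(a,b)=(ab)^{-\alpha/(2\eta)}$, then $Z$ has the Gamma distribution with shape $1/(2-2\eta)$ and scale $2\eta$, and
\begin{equation}\label{gam}
\inf_{\rm samplers}\EE T^*(u)\sim\frac{\eta}{(1-\eta)\,\PP\{X_2>u\mid X_1>u\}}.
\end{equation}
\end{theorem}

Formula (\ref{gam}) takes the place of $1/(\theta\rho(u))$ when the sampler is chosen optimally. The exceedance probability is replaced by the conditional probability that a cluster continues. The limit law is exponential only for $\eta=1/2$. In case (B) the clusters persist at arbitrarily high thresholds, and the minimal time is logarithmic.

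\section{Examples}\label{S4}

\subsection{Bivariate Pareto degrees}

Let $X_i=\lceil Y_i\rceil$, where $\PP\{Y_1>x,Y_2>y\}=(1+x+y)^{-\alpha}$. Up to location, scale and rounding, this is the model of \citet{ams}. They obtain $\theta=1-2^{-\alpha}$ for the random walk under a local dependence condition.

Condition (M) holds because $\PP\{Y_2>y\mid Y_1=x\}=((1+x)/(1+x+y))^{\alpha+1}$. Condition (R) holds with $H(a,b)=((a+b)/2)^{-\alpha}$, and $\chi_0=2^{-\alpha}$. By Theorem \ref{Tlim},
\[
\inf_{\rm samplers}\EE T^*(u)\sim \ln u\Big/\int_1^\infty\frac{dz}{z(1+z)^{\alpha+1}} .
\]
For $\alpha=1$ this is $\ln u/(\ln2-1/2)$, whereas by (\ref{rw}) the random walk needs at least of order $u$ steps.

\subsection{Gaussian copula}

Let $Y_1,Y_2$ be jointly standard normal with correlation $\varrho\in[0,1)$ and marginal distribution function $\Phi$. Put $X_i=\lfloor(1-\Phi(Y_i))^{-1/\alpha}\rfloor$. Class $j\ge2$ corresponds to an interval of length of order $j^{-1/2}$ located at $\sqrt{2\alpha j\ln2}+O(1)$, and class 1 to a left half-line. Given $Y_1=y$, the variable $Y_2$ is normal with mean $\varrho y$ and variance $1-\varrho^2$. This gives (M), and it gives (\ref{G}) with
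\[
\phi(a,b)=\frac{\alpha(\sqrt b-\varrho\sqrt a)^2}{1-\varrho^2},\qquad g(a,b)=\frac{a+b-2\varrho\sqrt{ab}}{1-\varrho^2}.
\]
The function $g$ is convex. Condition (R) holds with a ray independent tail and $\eta=(1+\varrho)/2$, see \citet{lt96,lt97}. The critical correlation is $\varrho_c=(\alpha-1)/(\alpha+1)$, and Theorem \ref{Tconv} yields
\[
\kappa(\alpha,0)=\begin{cases}
\dfrac{\alpha+1}{2}+\sqrt{\dfrac{(\alpha+1)^2}{4}-\dfrac{\alpha}{1-\varrho^2}},&\varrho<\varrho_c,\\[3mm]
\alpha\,\dfrac{1-\varrho}{1+\varrho},&\varrho>\varrho_c .
\end{cases}
\]
To check the first line, put $A=\alpha/(1-\varrho^2)$ and let $\kappa_-<\kappa_+$ be the roots of $x(\alpha+1-x)=A$. Then $(A-\kappa_-)(A-\kappa_+)=A^2\varrho^2$ and
\[
\alpha g(r,1)-(\alpha+1)r-\kappa_+(1-r)=\big(\sqrt{(A-\kappa_-)r}-\sqrt{A-\kappa_+}\big)^2,
\]
which vanishes at some $r\in[0,1)$. An exponent of a similar square-root form describes the largest subcritical component in \citet{ms}.

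For $\alpha=3$ the exponent decreases from 3 to 2 as $\varrho$ increases to $1/2$, and then drops to 1. For $\varrho>\varrho_c$ the optimal limit law is Gamma with shape $1/(1-\varrho)$. If in addition $\varrho>0$, then $\phi(a,1)$ is strictly decreasing at $a=1$, so (\ref{fast}) gives $\kappa(\alpha,s)<\kappa(\alpha,0)+s$ for $s>0$. To collect many large nodes it is then better to climb far above the threshold and to descend from there.

\section{Conclusions}\label{S5}

For networks that are random apart from a joint degree distribution with a continuous gauge function, the minimal first and $k$th hitting times are governed by the recursion (\ref{lind}). For convex gauge functions there are two phases, according to whether a large node typically has neighbours of its own size. Hill climbing attains the optimal exponent of the first hitting time in both. Under the conditions of Theorem \ref{Tlim} it also attains the optimal limit distribution and expectation.

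At the jumps of $\kappa$, in particular on the line $\lambda=1$ with $\alpha>1$, Theorem \ref{Tmain} gives only two-sided bounds. Networks with many short cycles, and growing networks in which the degrees along a path are not Markov, are not covered.

\section{Appendix}

Constants $C$ may change from line to line and do not depend on $u$ or on the sampler. We put $\omega=\log_2u$, and ``w.h.p.'' means with probability tending to one as $u\to\infty$. To a level $a\ge0$ we attach the class $j(a)=\lfloor a\omega\rfloor+2$. Its degrees are at least 2 and lie in $(u^a,4u^a)$. Under Definition \ref{Dg}, for fixed $a$ and $b$,
\begin{equation}\label{step}
p(I_{j(b)})=u^{-(\alpha+1)b+o(1)},\qquad \Pi(x,I_{j(b)})=u^{-\phi(a,b)+o(1)}\quad\text{uniformly in }x\in I_{j(a)} .
\end{equation}
Symmetry gives $g(a,b)\ge\max(a,b)$, so that $\phi(a,b)\ge\alpha(b-a)^+$. It also shows that $g(1,b_0)=1$ for some $b_0\in[0,1]$.

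\subsection{Two lemmas}

For $0\le r<1$ let $c(r)=\phi(r,1)$ if $\phi(r,1)\le1$, and $c(r)=(\phi(r,1)-r)/(1-r)$ otherwise. This function is continuous and satisfies
\begin{equation}\label{cr}
c(r)=(c(r)-1)^+r+\phi(r,1).
\end{equation}
Put $c_*=\inf_{0<r<1}c(r)$ and $\phi_*=\min_{0\le r\le1}\phi(r,1)$.

\begin{lemma}\label{Llad}
(a) For all $b,\eps>0$ there is a ladder ending at $b$ whose deficits are at most $c_*b+\eps$.

(b) We have $c_*\le\alpha$. If $\phi(1,1)<1$, then $c_*\le\phi(1,1)$.

(c) A ladder with maximal level $a$ has a deficit that is at least $\phi_*a$.
\end{lemma}

\begin{proof}
(a) Take $r\in(0,1)$ with $c(r)b\le c_*b+\eps/2$, and put $a_i=br^{l-i}$, $1\le i\le l$. For large $l$ we have $D_1=\phi(0,a_1)\le\eps/2$. By (\ref{cr}) and induction, $D_i\le c(r)a_i+\eps/2$.

(b) The second claim follows by letting $r\uparrow1$. If $b_0=1$, it gives $c_*=0$. If $b_0<1$, then $\phi(b_0,1)=\alpha(1-b_0)$, and hence $c_*\le c(b_0)\le\alpha$.

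(c) Consider a step that arrives at the maximal level, and use homogeneity.
\end{proof}

The \emph{record chain} is defined by $R_{t+1}=\max(R_t,Y_{t+1})$, where $Y_{t+1}$ has law $\Pi(R_t,\cdot)$ given the past. Put $\tau(u)=\min\{t:R_t>u\}$ and $h(x)=\oP(x,x)$. An attempt of the hill climber follows the record chain with initial law $p$ until the ports of some node are exhausted. Let $F_L$, $L\le\infty$, be the event that this does not happen at a degree $x\le L$.

\begin{lemma}\label{Lhill}
Suppose that $h(x)\ge x^{-\lambda-o(1)}$ with $\lambda<1$. Then $\PP(F_L)\downarrow\PP(F_\infty)>0$. The hitting time $T^*(u)$ of the hill climber is the sum of a nonnegative variable with expectation bounded in $u$ and a variable distributed as $\tau(u)$ given $F_u$.
\end{lemma}

\begin{proof}
An attempt fails at degree $x$ with probability at most $f(x)=(1-h(x))^{x-1}$, and $\sum_xx^2f(x)<\infty$. Since $p$ has unbounded support, $\PP(F_\infty)>0$. An attempt that fails at $x$ lasts at most $1+x^2$ steps. The attempts are independent, so the expected total length of those that fail before $u$ is exceeded is at most $\sum_x(1+x^2)f(x)/\PP(F_\infty)$. The remaining attempt consists of one jump and $\tau(u)$ crawls, conditioned on $F_u$.
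\end{proof}

\subsection{Proof of Theorem \ref{Tmain}}

\emph{Upper bound.} Put $\gamma=\kappa(\alpha,s)+\eps/2$, and fix a ladder with $a_l\ge1$, all $D_i<\gamma$ and $D_l+s<\gamma$. We claim that for each $i\le l$ and each $\zeta>0$, w.h.p.\ at least $u^{\gamma-D_i-\zeta}$ nodes of class $j(a_i)$ have been seen by time $(i+1)\lceil u^\gamma\rceil$. For $i=l$ and small $\zeta$ this gives (\ref{up}).

For $i=0$ the jumps alone provide these nodes. Assume the claim for some $i<l$, and let $\zeta$ be small. The nodes in question carry at least $\frac12u^{\gamma-D_i+a_i-\zeta}$ ports other than those by which they were entered. During the next $\lceil u^\gamma\rceil$ steps the integer $j(a_i)$ is w.h.p.\ drawn at least $u^{\gamma-\zeta}$ times. Each such draw leads to a crawl from this class, unless all its ports have been used. Hence by the end of this period the total number of crawls from class $j(a_i)$ is w.h.p.\ at least
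\[
M=\big\lfloor\tfrac12u^{\gamma-(D_i-a_i)^+-\zeta}\big\rfloor .
\]
By (\ref{step}), each crawl from this class gives a new node of class $j(a_{i+1})$ with conditional probability at least $u^{-\phi(a_i,a_{i+1})-\zeta}$. The successes among the first $M$ such crawls can therefore be bounded below by a binomial variable with mean at least $\frac13u^{\gamma-D_{i+1}-2\zeta}\to\infty$. This proves the claim for $i+1$, with $3\zeta$ in place of $\zeta$.

\medskip
\emph{Lower bound.} Fix $\gamma<\kappa(\alpha-,s)$ and put $t=\lfloor u^\gamma\rfloor$. Since $T^*_k(u)\ge k$, we may assume $\gamma\ge s$. Then $\phi(1,1)>0$, because otherwise Lemma \ref{Llad}(a,b) would give $\kappa(\alpha,s)=s$. As $\phi(r,1)\ge\alpha(1-r)$, it follows that $\phi_*>0$. Choose $\Gamma$ with $\gamma<\Gamma<\kappa(\alpha-,s)$, and put
\[
A=\Gamma/\phi_*,\qquad B=4A+2\Gamma/\alpha .
\]
Take $\delta\in(0,\alpha/2)$ so small that, with $\sigma=1+3\delta$,
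\begin{equation}\label{delta}
\kappa(\alpha/\sigma,s)>\Gamma,\qquad (A+B+\alpha)\delta<\Gamma-\gamma .
\end{equation}

We first assign a price to every level. Define modified deficits by
\[
D'_0=0,\qquad D'_{i+1}=(D'_i-\sigma a_i)^++\phi(a_i,a_{i+1}).
\]
They do not exceed the $D_i$, and they are $\sigma$ times the deficits for the tail index $\alpha/\sigma$. Call a ladder admissible if all $D_i'\le\Gamma$, and call a level $b$ accessible if an admissible ladder ends at $b$. For accessible $b$ let $D(b)$ be the infimum of the last modified deficit over these ladders. For all other $b$ put $D(b)=\Gamma$. Then
\begin{align}
&D(b)\le(D(a)-\sigma a)^++\phi(a,b)\quad\text{for accessible $a$ and all $b$},\label{d1}\\
&D(b)\le\alpha b\quad\text{for all $b$},\qquad D(b)\ge\Gamma-s\quad\text{for }b\ge1.\label{d2}
\end{align}
Indeed, the two upper bounds are trivial if their right-hand sides are at least $\Gamma$. Otherwise (\ref{d1}) follows by appending $b$ to a nearly optimal ladder for $a$, and $D(b)\le\alpha b$ follows from Lemma \ref{Llad}(a,b). The lower bound follows from $\kappa(\alpha/\sigma,s)>\Gamma$. The argument of Lemma \ref{Llad}(c) shows that accessible levels do not exceed $A$.

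Call class $j$ accessible if $j/\omega$ is accessible. Stop the sampler after $t$ steps, or as soon as it sees a node of an inaccessible class. For the stopped run let $N_j$ be the expected number of distinct nodes seen in class $j$. Let $U_j$ be the expected number of used ports in this class, where each crawl uses two ports. Then
\begin{equation}\label{count}
U_j\le2^jN_j,\qquad \sum_jU_j\le2t,
\end{equation}
and by (\ref{G})
\begin{equation}\label{bal}
N_j\le Ct\,2^{-\alpha j}+C\sum_{i\ \rm accessible}U_i\,2^{\delta(i+j)-\phi(i,j)} .
\end{equation}
The rest of the proof uses only (\ref{count}) and (\ref{bal}). Put
\[
W_j=u^{D(j/\omega)},\qquad V_i=2^{\delta i}\max(1,W_i2^{-\sigma i}),\qquad \Sigma=t+\sum_{i\ \rm accessible}U_iV_i .
\]
The sum has finitely many terms. By (\ref{d1}), $W_j\le 2^{\phi(i,j)-\delta i}V_i$ for accessible $i$, and by (\ref{d2}), $W_j\le2^{\alpha j}$. Hence (\ref{bal}) gives
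\begin{equation}\label{price}
N_jW_j\le C\,2^{\delta j}\,\Sigma .
\end{equation}

Next we bound $\Sigma$. If an accessible class $i$ satisfies $W_i\le2^{\sigma i}$ or $i\le\delta\omega$, then $V_i\le u^{(A+\alpha)\delta}$. By (\ref{count}), these classes contribute at most $2tu^{(A+\alpha)\delta}$. For any other accessible class, (\ref{count}) and (\ref{price}) give
\[
U_iV_i\le2^{(1+\delta-\sigma)i}N_iW_i\le C\,2^{-\delta i}\,\Sigma .
\]
The sum of these terms over $i>\delta\omega$ is at most $\Sigma/2$ for large $u$. Therefore $\Sigma\le6tu^{(A+\alpha)\delta}$.

Since $\phi(i,j)\ge\alpha(j-i)$, we get from (\ref{count}) and (\ref{bal})
\[
\sum_{j>B\omega}N_j\le Ct\,u^{2\alpha A-\alpha B/2}=Ct\,u^{-\Gamma}\to0 .
\]
By (\ref{price}) and (\ref{delta}),
\[
\sum_{j\le B\omega}N_jW_j\le Cu^{\gamma+(A+B+\alpha)\delta}=o(u^\Gamma).
\]
Inaccessible classes have $W_j=u^\Gamma$, so w.h.p.\ the run is not stopped before time $t$. A degree larger than $u$ belongs to a class $j>\omega$, and such classes have $W_j\ge u^{\Gamma-s}$ by (\ref{d2}). Thus the stopped run sees on average $o(u^s)$ nodes above the threshold. Markov's inequality gives (\ref{low}). \qed

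\subsection{Proof of Theorem \ref{Tconv}}

Convexity and symmetry give $g(a,b)\ge(a+b)/(2\eta)$. Taking $(a,b)=(1,b_0)$, we see that $\eta\ge1/2$. Hence, for $0\le r\le1$,
\[
\phi(r,1)\ge\alpha\Big(\frac{1+r}{2\eta}-r\Big)\ge\lambda,
\]
so that $\phi_*=\lambda$.

\emph{Case $\lambda<1$.} Since $c(r)\ge\phi(r,1)$, Lemma \ref{Llad}(b) gives $c_*=\lambda$. For $a\ge1$ and small $\eps$ there is thus a ladder ending at $a$ with deficits at most $\lambda a+\eps<a$. Appending the level 1 produces the deficit $\phi(a,1)$. This proves the upper bound in (\ref{fast}).

Conversely, let a ladder end with the levels $a'$ and $b\ge1$, and put $a=\max(1,a'/b)$. By Lemma \ref{Llad}(c) some deficit is at least $\lambda a$. Moreover,
\[
D_l\ge\phi(a',b)\ge\phi(a'/b,1)\ge\phi(a,1).
\]
This proves (\ref{fast}). Both $\lambda$ and $\phi$ are proportional to $\alpha$, so (\ref{fast}) is left-continuous in $\alpha$.

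For $x\in I_i$ we have $\oP(x,2x)\ge\Pi(x,I_{i+2})=x^{-\lambda+o(1)}$. The record chain thus spends on average at most $u^{\lambda+o(1)}$ steps in each of the $O(\ln u)$ classes below the threshold. Lemma \ref{Lhill} gives $\EE T^*(u)\le u^{\lambda+o(1)}$ for the hill climber.

\emph{Case $\lambda>1$.} Now $c(r)$ is the fraction in (\ref{slow}). It tends to infinity as $r\uparrow1$, locally uniformly in $\alpha$. So its minimum $c_*$ is attained and is continuous in $\alpha$. We have
\[
\alpha g(r,1)\ge(\alpha+\lambda)(1+r)/2>(\alpha+1)(1+r)/2,
\]
and hence $c_*>(\alpha+1)/2$. The definition of $c_*$, symmetry and homogeneity now give
\[
\alpha g(a,b)\ge c_*\max(a,b)+(\alpha+1-c_*)\min(a,b)\ge c_*b+(\alpha+1-c_*)a
\]
for all $a,b\ge0$. Equivalently, $\phi(a,b)-a\ge c_*(b-a)$. By (\ref{lind}) and induction, $D_i\ge c_*a_i$ for every ladder. Together with Lemma \ref{Llad}(a,b) this proves (ii).

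It remains to treat the hill climber. We have $\phi(i,j)\ge\lambda j$ for $j\ge i$. Hence (\ref{G}) gives
\[
h(x)\le x^{-\lambda+o(1)},\qquad x\sum_{y>x}\Pi(x,y)\,y\le x^{2-\lambda+o(1)}=o(x).
\]
The second expression bounds the expected degree of the next node of an attempt, counted as zero after a failure. It is at most $x/2$ for large $x$ and finite for every $x$. The degrees in an attempt increase strictly, and $p$ has a finite mean. So the sum of these degrees, and with it the length of an attempt, has a finite mean.

If all degrees in $I_j$ exceed $x$, the climber moves from degree $x$ to class $j$ with probability at least $(x-1)(1-h(x))^x\,\Pi(x,I_j)$, and $(1-h(x))^x\to1$. Let $r\in(0,1)$ and $a_i=r^{l-i}$. By (\ref{step}), an attempt passes through the classes $j(a_1),\dots,j(a_l)$ with probability at least $u^{-w-o(1)}$, where
\[
w=(\alpha+1)a_1+\sum_{i=1}^{l-1}\big(\phi(a_i,a_{i+1})-a_i\big)=(\alpha+1)a_1+c(r)(1-a_1).
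\]
This can be made arbitrarily close to $c_*$. Wald's identity gives $\EE T^*(u)\le u^{c_*+o(1)}$.

In both cases the matching lower bound on $\EE T^*(u)$ follows from (\ref{low}). \qed

\subsection{Proof of Proposition \ref{Psq}}

Call a step low if it is a jump or a crawl from a degree at most $L$. A low step gives degree $y$ with probability at most $Cq(y)\le Cyp(y)$, and the tree below the new node is still unexplored. Every seen node of degree larger than $u$ is reached from the outcome of a low step along a path whose degrees all exceed $L$. For one low step, the expected number of such nodes in the whole tree below its outcome is at most
\[
C\sum_{y>L}yp(y)\sum_{i\ge0}(M^i\mathbf 1_{(u,\infty)})(y)\le \frac{C}{1-\|M\|}\Big(\sum_yy^2p(y)\Big)^{1/2}\Big(\sum_{x>u}p(x)\Big)^{1/2},
\]
by the Cauchy--Schwarz inequality. There are at most $t$ low steps. \qed

\subsection{Proof of Theorem \ref{Tfin}}

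We have $m_i\le2nq(I_i)$. The index $j=\max(1,\lfloor b_0i\rfloor)\le i$ satisfies $\phi(i,j)=o(i)$. So (\ref{G}) and (\ref{range}) give $m_i\ge m_{ij}\ge C^{-1}n2^{-(\alpha+\delta)i}$ for every small $\delta>0$ and large $u$. In particular $m_i\ge2^i$, so the classes can be formed, and the number of nodes is of order $n$. A jump gives class $j\le J$ with probability $2^{-(\alpha+1)j+o(j)}$, up to constant factors. Moreover, $m_{ij}/m_i$ satisfies the upper bound for $\Pi(x,I_j)$ in (\ref{G}).

Given the past, the unrevealed pairing is uniform subject to the remaining counts. A crawl from class $i$ therefore leads to class $j$ with probability equal to the remaining part of $m_{ij}$ divided by the remaining part of $m_i$. It arrives at a uniformly chosen unused port of that class.

\emph{Lower bound.} While at most half of the ports of class $i$ are used, this probability is at most $2m_{ij}/m_i$. More than half of them are used with probability at most $2U_i/m_i$, and after that there are at most $m_{ij}$ further crawls from $i$ to $j$. The expected number of crawls from $i$ to $j$ is thus at most $4U_im_{ij}/m_i$. Hence (\ref{count}) and (\ref{bal}) hold, and (\ref{low}) follows as before.

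\emph{Upper bound.} The proof of Theorem \ref{Tconv} shows that $\kappa(\alpha,0)=c_*$. By (\ref{range}), $n\ge u^{\alpha+1+\eps_1}$ for some $\eps_1>0$. Choose in turn $r\in(0,1)$, $l$ and $\zeta>0$ such that, with $c=c(r)$ and $a_i=r^{l-i}$,
\[
c<\min(c_*+\eps/3,\ \alpha+1),\qquad(\alpha+1)a_1<\eps/3,\qquad l\zeta<\min(\eps/3,\ \eps_1).
\]
The classes $j_i=j(a_i)$, $1\le i\le l$, are distinct for large $u$. Put $M_i=\lceil u^{c(1-a_i)+(l-i+1)\zeta}\rceil$. Class $j_i$ has at least $u^{(\alpha+1)(1-a_i)+\eps_1-o(1)}$ nodes, so $M_i$ is a vanishing fraction of its size. Write $\phi_i=\phi(a_i,a_{i+1})$. By (\ref{cr}),
\begin{equation}\label{quota}
M_{i+1}u^{\phi_i}\le2u^{c-(c-1)^+a_i+(l-i)\zeta}\le2M_iu^{a_i-\zeta}.
\end{equation}

The sampler is in stage $i$ if $i$ is the largest index such that at least $M_i$ steps have ended in class $j_i$. It is in stage 0 if there is no such index. In stage 0 it jumps, and in stage $i\in[1,l-1]$ it crawls from class $j_i$. When stage $l$ is reached, the threshold has been exceeded. Stage 0 lasts on average at most $M_1u^{(\alpha+1)a_1+o(1)}=o(u^{c_*+\eps})$ steps.

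Suppose that stage $i\in[1,l-1]$ begins. At that moment exactly $M_i$ steps have ended in class $j_i$, and none has started there. Each of them hit a previously seen node with conditional probability $o(1)$. Hence, outside an event of vanishing probability, the seen nodes of class $j_i$ have at least $M_iu^{a_i}/4$ unused ports.

Throughout the stage fewer than $M_{i+1}$ links between the classes $j_i$ and $j_{i+1}$ are known. By (\ref{step}), the total number of these links is at least $m_{j_i}u^{-\phi_i-o(1)}-2$. Since $m_{j_i}\ge M_iu^{a_i}$, inequality (\ref{quota}) shows that the known links are a vanishing fraction of them. So each crawl ends in class $j_{i+1}$ with conditional probability at least $u^{-\phi_i-o(1)}$. The stage is therefore w.h.p.\ over within $M_{i+1}u^{\phi_i+\zeta/2}$ steps. By (\ref{quota}) this number is $o(M_iu^{a_i})$, so the ports suffice, and it is also $o(u^{c_*+\eps})$. There are at most $l$ stages before stage $l$, and (\ref{up}) follows. \qed

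\subsection{Proof of Theorem \ref{Tlim}}

We use Potter's bounds for regularly varying functions \citep[Theorem 1.5.6]{bgt}.

\emph{Step 1. The kernel.} Let $z\ge1$ and $a<1<a'$. By (M),
\[
\PP\{X_2>zx\mid ax<X_1\le x\}\le\oP(x,zx)\le\PP\{X_2>zx\mid x<X_1\le a'x\}.
\]
By (R), the outer terms divided by $\chi(x)$ converge to
\[
\frac{H(a,z)-H(1,z)}{a^{-\alpha}-1}\qquad\text{and}\qquad\frac{H(1,z)-H(a',z)}{1-(a')^{-\alpha}} .
\]
Letting $a,a'\to1$, we obtain
\begin{equation}\label{ker}
\oP(x,zx)/\chi(x)\to K(z),\qquad x\to\infty .
\end{equation}
The function $K$ is continuous and nonincreasing. Symmetry and Euler's identity for homogeneous functions give $K(1)=1/(2\eta)$. Hence $v>0$ and $h(x)\sim\chi(x)/(2\eta)$. Condition (M) also gives
\begin{equation}\label{dom}
\oP(x,zx)\le h(\lfloor zx\rfloor),\qquad \oP(x,zx)\le\rho(zx)/\rho(x)\le Cz^{-\alpha/2}.
\end{equation}
Thus $K(z)\le K(1)z^{-\lambda}$ in case (A) and $K(z)\le Cz^{-\alpha/2}$ in case (B). In both cases $v<\infty$.

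By (\ref{ker}) and the positivity of $Q$, there is $z_0>1$ such that $\oP(x,z_0x)\ge\chi(x)/C$ for all $x$. The expected time that the record chain spends in $(uz_0^{-i-1},uz_0^{-i}]$ is therefore at most $C$ times the maximum of $1/\chi$ over the integers of this interval. Summing over $i$, with Potter's bounds in case (A), we get the first of the estimates
\begin{equation}\label{ui}
\sup_x\EE_x\tau(u)\le Ct_u,\qquad\sup_x\EE_x\tau(u)^2\le Ct_u^2 .
\end{equation}
The second follows from the first by the Markov property.

\emph{Step 2. The record chain.} We show that $\tau(u)/t_u\stackrel d\to Z$ if $R_0$ is fixed or $R_0=\lceil t_u\rceil$.

In case (B), relations (\ref{ker}) and (\ref{dom}) show that the increments of $\ln R_t$ have bounded conditional second moments. They also show that the conditional mean of an increment tends to $\chi_0v$ as $R_t\to\infty$. The chain increases to infinity and $\ln R_0=o(\ln u)$. By Chebyshev's inequality for the martingale part, $\ln R_{\lfloor z\ln u\rfloor}/\ln u\to z\chi_0v$ in probability for every $z>0$. As the chain is nondecreasing, the claim follows.

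In case (A), suppose first that $R_0/u\to\xi\in(0,1)$. By (\ref{ker}), the successive distinct values of $R_t/u$ converge jointly in distribution to $\xi_i=\xi W_1\cdots W_i$, $i\ge0$. Here the $W_i$ are independent with the continuous tail $2\eta K(z)$, $z\ge1$. Given the distinct values, the holding times are independent and geometric, with parameter $h(x)$ at $x$. The $\xi_i$ increase to infinity and almost surely differ from 1. Regular variation of $h$ therefore gives
\[
\chi(u)\tau(u)\stackrel d\to Z_\xi=2\eta\sum_{i\ge0}\xi_i^{\lambda}E_i\,\mathbf 1\{\xi_i\le1\}.
\]
The variable $\ln W_1$ is nonlattice with finite mean $2\eta v$. By the renewal theorem, the point process $\{-\ln\xi_i\}$ converges to the stationary renewal process as $\xi\to0$. The terms with $\xi_i<\eps$ have total mean $O(\eps^\lambda)$, uniformly in $\xi$. Hence $Z_\xi\stackrel d\to Z$ as $\xi\to0$, and
\begin{equation}\label{EZ}
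\EE Z=2\eta\int_0^\infty e^{-\lambda y}\frac{dy}{2\eta v}=\frac1{\lambda v}.
\end{equation}

Now let $R_0=o(u)$. This includes $R_0=\lceil t_u\rceil$, since $\lambda<1$. By (\ref{ui}),
\[
\limsup_{u\to\infty}\chi(u)\,\EE\tau(\eps u)\le C\eps^\lambda .
\]
By (M), (\ref{ker}) and (\ref{ui}),
\[
\PP\{R_{\tau(\eps u)}>\sqrt\eps\,u\}\le\EE\tau(\eps u)\ \oP(\lfloor\eps u\rfloor,\sqrt\eps\,u)\le CK(\eps^{-1/2})+o(1).
\]
Here $C$ does not depend on $\eps$. Outside this event the chain restarts at time $\tau(\eps u)$ from $\xi u$ with $\xi\in[\eps,\sqrt\eps\,]$. Letting $u\to\infty$ and then $\eps\to0$ proves the claim.

\emph{Step 3. The hill climber.} Lemma \ref{Lhill} applies. For fixed $L$, the event $F_L$ is determined by the chain up to time $\tau(L)$. By the strong Markov property and Step 2, $\tau(u)/t_u\stackrel d\to Z$ conditionally on $F_L$. For $u\ge L$ we have $F_\infty\subset F_u\subset F_L$, and $\PP(F_L)\downarrow\PP(F_\infty)>0$. So the same limit holds conditionally on $F_u$. By (\ref{ui}) the conditional expectations converge as well. Lemma \ref{Lhill} now gives both assertions on the hill climber.

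\emph{Step 4. Arbitrary samplers.} Generate the degree found at step $t$ by applying the appropriate quantile function to a uniform variable, independently for different $t$. Use the same uniform variables for a record chain with $R_0=\lceil t_u\rceil$. By (M) and induction, no degree seen by time $t$ exceeds $R_t$, provided that no jump has given a degree larger than $R_0$. The probability of such a jump in the first $zt_u$ steps is at most
\[
zt_u\,\bar d\,\rho(R_0)/R_0\le z\bar d\,\rho(R_0)\to0 .
\]
Hence $\PP\{T^*(u)\le zt_u\}\le\PP\{\tau(u)\le zt_u\}+o(1)$, uniformly over samplers, and Step 2 gives (\ref{opt}). By Fatou's lemma, $\liminf_u\inf_{\rm samplers}\EE T^*(u)/t_u\ge\EE Z$. Together with Step 3 and (\ref{EZ}), this proves (\ref{mean}).

\emph{Step 5. Ray independence.} With $\beta=\alpha/(2\eta)$ we have $2\eta K(z)=z^{-\beta}$, so $\{S_i\}$ is a Poisson process of rate $\beta$. The resulting sum is a classical Gamma perpetuity, cf.\ \citet{vervaat}. Indeed, for $w\ge0$,
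\[
\EE e^{-wZ/(2\eta)}=\exp\Big(-\beta\int_0^\infty\frac{we^{-\lambda y}}{1+we^{-\lambda y}}\,dy\Big)=(1+w)^{-\beta/\lambda}.
\]
Since $\beta/\lambda=1/(2-2\eta)$, we obtain the stated law and $\EE Z=\eta/(1-\eta)$, which is (\ref{gam}). \qed

\end{document}
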